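# Task Assistance Planning without a Roadmap: A Speed-Augmented Approximation Scheme in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In task assistance planning, a speed-bounded robot moves so as to observe or relay for a task robot for as long as possible. Existing algorithms for this problem are confined to a given roadmap and take exponential time in the worst case. We give an approximation scheme for the continuous problem. We assume that the dimension is fixed, that speed is the only dynamic constraint, and that the free and assisting parts of space-time are closed semi-algebraic sets of bounded degree. Obstacles may move, and no clearance is assumed. In time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$, the scheme computes a collision-free motion of speed at most $1+\varepsilon$ and reward at least $(1-\varepsilon)R^*-\delta$, where $R^*$ is the optimum at speed $1$. The same holds for policies when the task robot follows an observed Markov chain of motion primitives with fixed time windows. The extra speed is necessary: without it, telling reward $0$ from reward $1/2$ is NP-hard in the plane. Our main tool covers space-time by polynomially many classes, such that any plan starting at one point of a class can be transferred to any other point of it with small distortion of every step.

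**Keywords:** Motion Planning · Moving Obstacles · Approximation Schemes · Semi-algebraic Geometry.

## 1 Introduction

This paper studies *task assistance planning* (TAP), introduced by Bloch and Salzman [4]. A task robot carries out a task during a fixed period. An assistance robot can help it, say by keeping its tool in view or relaying its messages, but only from configurations that depend on where the task robot currently is. The assistance robot has bounded speed and must avoid all obstacles, including the task robot. The objective, called the *reward*, is the total time during which help is given.

Bloch and Salzman restrict the assistance robot to a roadmap. They solve the problem in polynomial time on a fixed path, prove NP-hardness on graphs, and give a branch-and-bound algorithm. They intend this as a building block for the continuous problem, and leave three directions open: dispensing with the given roadmap, dispensing with advance knowledge of the path, and planning for both robots together.

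Densifying a roadmap does not by itself give an efficient algorithm. An input of $n$ bits can describe a maneuver that must be completed within time $2^{-\Omega(n)}$. Rounding its waypoints to a grid of polynomial size changes its speed by an exponential factor. Nor can one simply refine the grid around the maneuver, since its location may vary along a curve or surface.

We show that the continuous problem can nevertheless be approximated in polynomial time. The model, defined in Sec. 3, allows the task robot to switch at random between known motion primitives at prescribed times. The assistance robot observes each switch when it occurs.

**Theorem 1.** *Fix the dimension, a bound on the degrees of the input polynomials, and a semi-algebraic norm in which speed is measured. Given an instance of $n$ bits with closed semi-algebraic constraints (Def. 1) and $\varepsilon,\delta\in(0,1)$, a deterministic algorithm with running time $(n+1/\varepsilon+\log(1/\delta))^{O(1)}$ does one of the following.*

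1. *It correctly reports that no feasible policy of speed at most $1$ exists.*
2. *It returns a feasible policy of speed at most $1+\varepsilon$. Its expected reward is at least $(1-\varepsilon)R-\delta$ whenever some feasible policy of speed at most $1$ has expected reward $R$.*

*The policy is a procedure that, given the primitives observed so far, outputs the motion within the same time bound, as a sequence of semi-algebraic arcs.*

Feasibility is exact and holds in every scenario, although there may be exponentially many scenarios. Under the same assumptions, the theorem includes the following cases.

- **Known task trajectory.** Use a single primitive.
- **Joint planning.** Use the product configuration space and the maximum of the robots' speed norms. This covers any fixed number of robots, each of which receives the extra speed.
- **Uninterrupted assistance.** Treat loss of assistance as a collision. If uninterrupted assistance is possible at speed $1$, we achieve it at speed $1+\varepsilon$.
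- **Planning among moving obstacles.** Ignore the reward. If a goal can be reached at speed $1$, we reach it at the same deadline at speed $1+\varepsilon$. The exact problem is NP-hard already in the plane [5].

We begin (Sec. 4) with a restricted problem in which only waypoints are chosen. Its solution rests on the transfer theorem, our main technical contribution. We then prove (Sec. 5) that unless P = NP, the extra speed cannot be removed and $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$. Finally (Sec. 6), we reduce continuous TAP to the waypoint problem. The results are theoretical: the exponent grows rapidly with the dimension, and we report no experiments.

## 2 Related Work

*Task assistance and target tracking.* Daube and Salzman [6] extend [4] to joint planning on two given roadmaps, using nested branch and bound. Keeping a predictable target in view in the plane was studied by LaValle et al. [20] and Efrat et al. [9]. The latter maximize the time until sight is first lost, whereas in TAP it may pay to lose sight and regain it later.

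*Planning among moving obstacles.* Reif and Sharir [23] introduced asteroid avoidance, in which a speed-bounded body avoids translating obstacles. Their algorithms take polynomial time for a bounded number of obstacles in the plane and exponential time in general. Canny and Reif [5] proved NP-hardness. Efficient algorithms are known under further restrictions, for example in the plane when the robot is faster than all obstacles [12]. The guarantees of grid-based kinodynamic planning [7] and sampling-based planning [16] depend on a safety margin or on clearance. Moment relaxations [10] handle moving semi-algebraic obstacles without a polynomial bound on the running time. Policies for stochastic obstacles on a given roadmap are computed in [17]. Comparing with a slightly slower optimum is the speed augmentation of scheduling theory [15]. We know of no earlier clearance-free polynomial-time scheme of this kind for general moving obstacles, even without a reward.

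*Lipschitz geometry and state abstraction.* Our classes play the role of the regions of a timed automaton [1] or of an approximate bisimulation [13]. Their geometric antecedents are the Lipschitz stratifications of Mostowski [21] and Parusiński [22], and Halupczok's non-archimedean stratifications [14]. Deforming along Lipschitz vector fields tangent to strata, and the use of logarithmic derivatives, come from [21,22]. Those results do not bound the number of classes polynomially, and we do not use them. Instead we use the finiteness principle of Fefferman and Shvartsman [11], whose case of affine subspaces is due to Shvartsman. Lemma 3 is a quantitative version of an idea of Kurdyka and Orro [18].

## 3 Notation & Problem Definitions

Fix a dimension $d$, a degree bound $\Delta$, and a norm $\|\cdot\|$ on $\mathbb R^d$ that is semi-algebraic over $\mathbb Q$. Implicit constants depend only on these.

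Put $D=d+1$. For a space-time vector $w=(t,x)\in\mathbb R^D$, write $t(w)=t$ and $|w|=\max\{|t|,\|x\|\}$. If $t>0$, we call $w$ a *step* of *duration* $t$ and *speed* $\|x\|/t$. Distances refer to $|\cdot|$. Time runs over $[0,1]$, and the robot starts at the origin $o\in\mathbb R^D$.

**Observation 1.** *Let $w$ be a step of speed at most $s\le2$, and let $|w'-w|\le\beta\,t(w)$ with $\beta\le1/4$. Then $t(w')\ge(1-\beta)t(w)$, and $w'$ has speed at most $(s+\beta)/(1-\beta)\le s+4\beta$.*

**Definition 1 (Instance).** An instance is a rooted directed acyclic graph of *modes*, one for each motion primitive. Mode $a$ has a window $I_a=[t_a^-,t_a^+]$ of positive length with rational ends. The root's window starts at $0$, and those of the sinks end at $1$. An arc $a\to a'$ satisfies $t_a^+=t_{a'}^-$ and has a positive rational probability. The probabilities leaving a non-sink sum to $1$. Mode $a$ also has three *closed* sets:

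- a free set $F_a\subseteq I_a\times\mathbb R^d$;
- an assisting set $A_a\subseteq F_a$;
- an exit set $G_a\subseteq F_a\cap\{t=t_a^+\}$, which is the whole slice if no goal is imposed.

Each set is given as a Boolean combination of inequalities of degree at most $\Delta$ with integer coefficients.

For example, a revolute joint is represented by a point on a unit circle. If the bodies and the known motions are piecewise algebraic of bounded degree, collision and line-of-sight conditions take the required form by quantifier elimination, applied to a bounded number of features at a time. Closedness means that boundary cases, such as grazing contact, are permitted.

**Definition 2 (Policy).** A *history* is a directed path from the root. A *policy* assigns to every history ending in a mode $a$ a Lipschitz motion $x:I_a\to\mathbb R^d$. The motion starts where that of the preceding history ended, or at $0$ for the root. The policy is *feasible* if the graph of every such motion lies in $F_a$ and ends in $G_a$. Its *speed* is the largest Lipschitz constant of its motions. Its *expected reward* is the expected total time spent in the assisting set of the current mode.

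**Problem 1 (c-TAP).** Find a feasible policy of speed at most $1$ with maximum expected reward.

Such policies stay in $\mathbb B=[0,1]\times\{\|x\|\le1\}$, so we intersect all sets with $\mathbb B$. By decreasing $\varepsilon$ and $\delta$, we may assume that they are powers of two.

*Simple sets.* A set, map or number is *simple, of size $b$*, if it is defined over the reals by a first-order formula of bounded length, whose polynomials have bounded degree and integer coefficients of $O(b)$ bits. We use the following standard facts [3,8].

- **(F1)** First-order constructions on $O(1)$ simple objects give simple objects of size $O(b)$. So do definable choice and $C^1$ cell decomposition. Two points of a connected simple set are joined within it by a semi-algebraic path of bounded complexity. Emptiness can be tested, and an algebraic sample point found, in time $b^{O(1)}$.
- **(F2)** A positive simple number of size $b$ is at least $2^{-O(b)}$. This applies, for instance, to the distance between disjoint compact simple sets.
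- **(F3)** Given $N$ simple sets in $\mathbb R^D$, cylindrical algebraic decomposition partitions $\mathbb R^D$ in polynomial time into $N^{O(1)}$ connected simple cells of size $O(b)$. Each given set is a union of cells.

In (F1), each construction is performed once on the family whose parameters are the coefficients, and the algorithm substitutes their values. In (F3), the cells are simple because each is delimited by at most two roots of bounded-degree polynomials per coordinate.

**Definition 3 (Site graph and plans).** A *site* is a nonempty compact simple subset of $\mathbb B$. A *site graph* has finitely many nodes, among them a root and a distinct terminal node. Every non-terminal node has a list of *actions*. An action $\alpha$ has a site $S_\alpha$, a weight $\chi_\alpha\in\{0,1\}$, and a rational probability distribution $P_\alpha$ on successor nodes. The successor relation is acyclic.

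A *plan* from a non-terminal node $\nu$ and a point $p\in\mathbb R^D$ consists of an action $\alpha$ of $\nu$, a waypoint $q\in S_\alpha$ later than $p$, and a plan from $(\mu,q)$ for each $\mu$ with $P_\alpha(\mu)>0$. Its first step is $q-p$. Its *value* is $\chi_\alpha t(q-p)$ plus the expected value of the subsequent plan. The plan from the terminal node is empty and has value $0$.

**Problem 2 (Waypoint problem).** Given a site graph, a speed bound and $\tau>0$, find a plan of maximum value from the root and $o$ whose steps obey the speed bound and have duration at least $\tau$.

## 4 Solving the Waypoint Problem (Prob. 2)

In our application $\tau$ is exponentially small, so the running time must be polynomial in $\log(1/\tau)$. We show that polynomially many states suffice (Sec. 4.1) and then run a dynamic program over them (Sec. 4.2).

### 4.1 Classes

Consider a line with the single site $\{0\}$. If $p'/p$ is within $\eta$ of $1$, scaling by $p'/p$ moves $p$ to $p'$ and preserves the site. It changes every difference, however short, by a relative error of at most $\eta$. Thus points with the same floating-point representation are interchangeable. The next theorem extends this to arbitrary sites.

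**Theorem 2 (Transfer).** *Let $\mathcal S$ be a family of $N$ sites of size $b$, and let $1/\eta$ and $1/\rho$ be positive integers. In time $(N+b+1/\eta+\log(1/\rho))^{O(1)}$ one can compute compact simple sets, called classes, that cover $\mathbb B$ and have the following property.*

*Let $q_0,q_0'$ lie in a common class, and let $q_i\in S_i\in\mathcal S$ for $i=1,\dots,k$, where $k$ is arbitrary. Then there are $q_i'\in S_i$ such that*

$$\big|(q_i'-q_j')-(q_i-q_j)\big|\le\eta\,|q_i-q_j|+\rho\qquad(0\le i,j\le k).$$

The estimate does not depend on $k$, so it applies to the exponentially many waypoints of a branching plan.

To prove it, we move $q_0$ continuously and drag the other points along their sites. By the finiteness principle, the distortion this forces is witnessed by a bounded number of points. We choose such witnesses as semi-algebraic functions of $q_0$. Differentiating these functions gives a way of dragging the witnesses themselves, so the distortion is bounded by logarithmic derivatives of simple functions. The classes record floating-point approximations of these functions. The full proof is in Appendix A.

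### 4.2 Algorithm

**Theorem 3.** *Given a site graph and integers $1/\varepsilon,1/\tau\ge1$, one can do one of the following in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\tau)$.*

1. *Correctly report that Prob. 2 with speed bound $1+\varepsilon/4$ has no solution.*
2. *Produce a procedure that executes, within the same time bound, a plan whose steps have speed at most $1+\varepsilon/2$. If that problem has a solution, the plan's value is at least $1-\varepsilon$ times its optimum.*

The rest of this section proves the theorem. The *height* of a node is the largest number of consecutive actions starting from it. Let $H\ge1$ bound all heights, and put $\beta=\varepsilon/(32H^2)$. Compute the classes of the sites for $\eta=\beta/4$ and $\rho=\beta\tau/4$.

For $0\le j\le H^2+1$, let $W_j$ be the set of steps with duration at least $(1-j\beta)\tau$ and speed at most $1+\varepsilon/4+4j\beta$. All these steps have duration at least $\tau/2$ and speed at most $1+\varepsilon/2$. By Obs. 1, for $j\le H^2$,

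$$w\in W_j,\quad |w'-w|\le\beta\,t(w)\quad\Longrightarrow\quad w'\in W_{j+1},\quad t(w')\ge(1-\beta)t(w).\tag{1}$$

Let $V_j(\nu,p)$ be the maximum value of a plan from $(\nu,p)$ with all steps in $W_j$, or $-\infty$ if there is none. The maximum is attained by compactness, and it is nondecreasing in $j$.

**Lemma 1.** *If $p,p'$ share a class, or if $|p-p'|\le\beta\tau/2$, then $V_{j+1}(\nu,p')\ge(1-\beta)V_j(\nu,p)$ for $j\le H^2$.*

*Proof.* In the first case, apply Thm. 2 to all waypoints of an optimal plan from $p$. Each step $w$ has $|w|\le2t(w)$ and $\tau\le2t(w)$, so it changes by at most $\eta|w|+\rho\le\beta t(w)$. In the second case, keep all waypoints. Only the first step changes, again by at most $\beta t(w)$. In both cases (1) gives the claim. ∎

Let $\hat t(w)$ be $t(w)$ rounded up to a multiple of $\beta\tau/2$. For $w\in W_j$ we have $t(w)\ge(1-\beta)\hat t(w)$. We define tables $U_j(\nu,K)$, indexed by nodes and classes, in order of increasing height. At the terminal node they are $0$. Otherwise,

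$$L_j(\nu,p)=\max_{\alpha,K',q}\Big\{\chi_\alpha\,\hat t(q-p)+\sum_\mu P_\alpha(\mu)\,U_j(\mu,K')\Big\},\qquad U_j(\nu,K)=\max_{p\in K}L_j(\nu,p).$$

Here $\alpha$ is an action of $\nu$, $K'$ is a class, and $q\in S_\alpha\cap K'$ satisfies $q-p\in W_j$. Sums range over the support of $P_\alpha$, and an empty maximum is $-\infty$.

**Lemma 2.** *(a) $V_j(\nu,p)\le L_j(\nu,p)$ for every non-terminal $\nu$ and every $p$, and $V_j(\nu,p)\le U_j(\nu,K)$ whenever $p\in K$.*

*(b) If $\nu$ has height at most $h$, $j+h\le H^2+1$ and $p\in K$, then $V_{j+h}(\nu,p)\ge(1-\beta)^{2h}U_j(\nu,K)$.*

*Proof.* Both parts are by induction on the height, and both are trivial at nodes without actions. Part (a) holds because the first waypoint of any plan lies in some class.

For (b), assume that $U_j(\nu,K)$ is finite, and let $p^*,\alpha,K',q$ attain it. By induction, $V_{j+h-1}(\mu,q)\ge(1-\beta)^{2h-2}U_j(\mu,K')$ for each successor $\mu$. Prepending the step $q-p^*$ gives

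$$V_{j+h-1}(\nu,p^*)\ge(1-\beta)^{2h-1}U_j(\nu,K).$$

Now apply Lemma 1 to $p^*,p\in K$. ∎

**Algorithm 1.**

1. Compute all tables $U_j$. If $L_1(\mathrm{root},o)=-\infty$, report that there is no solution.
2. Set $(\nu,p)\leftarrow(\mathrm{root},o)$. For $i=0,1,\dots$, until $\nu$ is terminal:
   - Round $p$ to a point $\tilde p$ with $O(\log(1/(\beta\tau)))$ bits and $|p-\tilde p|\le\beta\tau/2$.
   - Find $\alpha,K',q$ attaining $L_{iH+1}(\nu,\tilde p)$.
   - Step from $p$ to $q$, observe the successor $\mu$, and set $(\nu,p)\leftarrow(\mu,q)$.

*Correctness.* A negative report is correct by Lemma 2(a). Otherwise, consider iteration $i$, put $j=iH+1$, and suppose that $L_j(\nu,\tilde p)$ is finite. (For $i=0$ we take $\tilde p=o$.) By (1), the executed step $q-p$ lies in $W_{j+1}$ and has duration at least $(1-\beta)^2\hat t(q-\tilde p)$. All successors have height at most $H-1$. Lemma 2(b), followed by Lemmas 2(a) and 1, gives

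$$\chi_\alpha t(q-p)+\sum_\mu P_\alpha(\mu)V_{(i+1)H}(\mu,q)\ \ge\ (1-\beta)^{2H}L_j(\nu,\tilde p)\ \ge\ (1-\beta)^{2H+1}V_{iH}(\nu,p).$$

In particular, every $V_{(i+1)H}(\mu,q)$ is finite. By Lemmas 1 and 2(a), so is the value of $L$ in the next iteration. Hence the algorithm never gets stuck. Iterating the inequality at most $H$ times shows that the executed plan has value at least

$$(1-\beta)^{(2H+1)H}\,V_0(\mathrm{root},o)\ \ge\ (1-\varepsilon)\,V_0(\mathrm{root},o).$$

*Complexity.* For fixed $j,K,\alpha,K'$, we maximize $t(q-p)$ over a compact simple set and round the result. This takes polynomial time by (F1). Table entries are rationals with a common denominator of polynomial bit length. Each waypoint is computed from a rounded point, so sizes do not grow during execution. This proves Thm. 3. ∎

## 5 Hardness of the c-TAP Problem

**Theorem 4.** *Let $d=2$ with the Euclidean norm. Consider instances with one mode, whose sets are finite unions of convex polygons and segments in space-time, and which admit a feasible motion of speed $1$. Given such an instance and $\varepsilon>0$ in binary, it is NP-hard to distinguish between the following cases.*

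1. *Some feasible motion of speed at most $1$ has reward $1/2$.*
2. *Every feasible motion of speed at most $1+\varepsilon$ has reward $0$.*

Whether a sequence of simple arcs earns positive reward can be tested in polynomial time. Thus, unless P = NP, Thm. 1 fails without the extra speed, whatever positive factor is allowed on the reward. Nor can its running time be made polynomial in $\log(1/\varepsilon)$.

The reduction is from Partition. The robot must keep up with a line moving at unit speed, which dictates its velocity. Its position along the line stores a partial sum. The idea is the path encoding of Canny and Reif [5], and Appendix B gives a short direct proof.

## 6 Solving the c-TAP Problem (Prob. 1)

We cover the free sets by pieces within which the robot can move almost straight (Sec. 6.1). We then replace any policy by one with polynomially many steps per mode, none of them too short (Sec. 6.2). Both lemmas are proved in Appendix C.

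### 6.1 Pieces

**Definition 4 (Connector).** A *$\theta$-connector* of a set $C$ is a map $\Gamma:C\times C\times[0,1]\to C$ such that $\Gamma(p,q,\cdot)$ runs from $p$ to $q$, and $u\mapsto\Gamma(p,q,u)-u(q-p)$ is $\theta|q-p|$-Lipschitz.

**Lemma 3.** *Let $S$ be a bounded simple set of size $b$, and let $1/\theta\ge2$ be an integer. The closure of $S$ is a union of $\theta^{-O(1)}$ compact sets with $\theta$-connectors. The sets and connectors are simple, of size $O(b+\log(1/\theta))$, and computable in polynomial time.*

Split every $F_a$, $A_a$ and $G_a$ into simple sets by (F3), and apply Lemma 3 with $\theta=\varepsilon/32$. We call the resulting sets *pieces*, and count $\{o\}$ as one more piece. Since the original sets are closed, each is exactly the union of its pieces.

Pieces of $A_a$ are *assisting*, pieces of $G_a$ are *exit* pieces, and pieces of $F_a$ or $A_a$ are *free* pieces of $a$. Let $M=(n/\varepsilon)^{O(1)}$ bound the numbers of pieces and of modes.

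### 6.2 Chains

A *chain* in mode $a$ is a sequence of points in which every two consecutive points share a free piece of $a$, and whose last point lies in an exit piece of $a$. Its reward is the total duration of the steps whose two ends share an assisting piece of $a$.

**Lemma 4.** *One can compute a power of two $\tau$ with $\log(1/\tau)=O(n+\log(1/\varepsilon)+\log(1/\delta))$ such that the following holds. In any feasible policy of speed at most $1$, the motion of each history can be replaced by a chain so that:*

1. *each chain starts where the chain of the preceding history ends, or at $o$ for the root;*
2. *each chain has at most $3M^2$ steps, each of duration at least $\tau$ and speed at most $1+\varepsilon/4$;*
3. *the reward of each chain is at least that of the motion it replaces, minus $\delta/M$.*

This lemma is the reason no clearance is needed. Pieces that come extremely close together have a common point nearby, and an extremely short maneuver among them can be collapsed to that point.

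### 6.3 Proof of Theorem 1

Apply (F3) to $\mathbb B$ and all pieces, and take as sites the closures of the cells in $\mathbb B$. For $z\in\mathbb B$, the closure $S(z)$ of the cell of $z$ lies in every piece that contains $z$.

The non-terminal nodes are the triples $(a,S,i)$ of a mode, a site and a counter $0\le i<3M^2$. The root is $(a_0,\{o\},0)$, where $a_0$ is the root mode. For every site $S'$ and every free piece $C\supseteq S\cup S'$ of $a$, node $(a,S,i)$ has up to two actions with site $S'$. They have weight $1$ if $C$ is assisting and $0$ otherwise.

- If $i+1<3M^2$, one action leads to $(a,S',i+1)$.
- If $S'$ lies in an exit piece of $a$, one action leads to $(a',S',0)$ with the probability of the arc $a\to a'$. If $a$ is a sink, it leads to the terminal node.

This site graph has polynomial size. Apply Thm. 3 to it with the $\tau$ of Lemma 4.

Suppose that a feasible policy of speed at most $1$ has expected reward $R$. A history has at most $M$ modes, so the chains of Lemma 4, with the sites $S(z)$, form a solution of Prob. 2 of value at least $R-\delta$. Hence a negative report is correct. Otherwise, the executed plan has value at least $(1-\varepsilon)R-\delta$.

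Realize each executed step $w=q-p$ by the connector of its piece. Almost everywhere, the derivative of this arc is within $\theta|w|\le(\varepsilon/16)t(w)$ of $w$. By Obs. 1, the arc is the graph of a motion of speed at most $1+\varepsilon/2+\varepsilon/4$. It lies in $F_a$, and it lies in $A_a$ if the action has weight $1$. Each mode ends in its exit set, and no decision uses a mode that has not yet been observed. We thus obtain a feasible policy whose expected reward is at least the value of the plan. ∎

## 7 Future Work

The additive term $\delta$ matters only when the optimum is exponentially small, and we do not know whether it can be removed. We also do not treat acceleration bounds or modes that are hidden from the assistance robot. A practical planner would need far fewer classes than we construct. One possibility is to generate the functions of Lemma 5 only when an attempt to transfer a plan fails.

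## Appendix A. Classes: Proof of Thm. 2

We use the following case of [11, Thm. 1.2].

**Finiteness principle.** *Assign a nonempty compact convex subset of a $D$-dimensional normed space to each point of a metric space, and let $\lambda>0$. Suppose that on every set of at most $2^D$ points, the assignment has a $\lambda$-Lipschitz selection. Then it has a $c_D\lambda$-Lipschitz selection on the whole space, where $c_D$ depends only on $D$.*

### A.1 Infinitesimal distortion

Partition each site $S$ into $O(1)$ simple $C^1$ submanifolds, its *strata*. Let $T_S(y)$ be the tangent space at $y$ of the stratum containing $y$.

Let $\sigma=(S_1,\dots,S_k)$ be a list of sites, with $k\ge1$ and repetitions allowed. A *configuration at $p$* is a tuple $y=(y_0,\dots,y_k)$ with $y_0=p$ and $y_i\in S_i$ for $i\ge1$. Define

$$\mathcal N_\sigma(y;v)=\min\Big\{\max_{i\ne j}\frac{|v_i-v_j|}{|y_i-y_j|+\rho}\ :\ v_0=v,\ \ v_i\in T_{S_i}(y_i)\text{ for }i\ge1\Big\}.$$

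This is a seminorm in $v$. It is at most $|v|/\rho$, as one sees by taking $v_i=0$ for $i\ge1$. Call $\sigma$ *short* if $k<2^D$. There are $N^{O(1)}$ short lists, where we assume $N\ge2$.

**Lemma 5.** *For each short list $\sigma$ there are a closed nowhere dense simple set $E_\sigma$ and a family $\mathcal Q_\sigma$ of $O(1)$ simple functions $\mathbb R^D\to\mathbb R$, all of size $O(b)$, with the following properties. Each $Q\in\mathcal Q_\sigma$ is $O(1)$ in absolute value on $\{|p|\le2\}$. Off $E_\sigma$, it is $C^1$ and has locally constant sign. For every $p\notin E_\sigma$, every configuration $y$ at $p$ and every $v$,*

$$\mathcal N_\sigma(y;v)\le O(1)\sum_{Q\in\mathcal Q_\sigma,\ Q(p)\ne0}\frac{|dQ_p(v)|}{|Q(p)|}.\tag{2}$$

*Proof.* We first show that every $p$ has configurations $y^1,\dots,y^D$ at $p$ such that

$$\mathcal N_\sigma(y;v)\le2\sum_{l=1}^D\mathcal N_\sigma(y^l;v)\quad\text{for all }v\text{ and all }y\text{ at }p.\tag{3}$$

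This is the barycentric spanner argument [2]. Let $\Xi$ be the set of linear functionals $\xi$ such that $|\xi(\cdot)|\le\mathcal N_\sigma(y;\cdot)$ for some $y$ at $p$. The set $\Xi$ is bounded. Choose from it a basis $(\xi_l)$ of its span whose determinant, in absolute value, is at least half the supremum. By Cramer's rule, every $\xi\in\Xi$ has coefficients in $[-2,2]$ in this basis. Let $y^l$ be a configuration that certifies $\xi_l\in\Xi$, and pad the list arbitrarily to length $D$. By the Hahn–Banach theorem, $\mathcal N_\sigma(y;v)=\xi(v)$ for some $\xi\in\Xi$. This gives (3).

Condition (3) is first-order. By definable choice, the $y^l$ may be taken to be simple functions of $p$. Let $\mathcal Q_\sigma$ consist of all coordinates of all differences $y_i^l(p)-y_j^l(p)$. Let $E_\sigma$ be the complement of the set of points having a neighborhood on which:

- each $y_i^l$ with $i\ge1$ is $C^1$ and takes values in a single stratum of $S_i$;
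- each $Q\in\mathcal Q_\sigma$ has constant sign (positive, negative or zero).

The set $E_\sigma$ is closed and simple. It is nowhere dense by $C^1$ cell decomposition.

Fix $p\notin E_\sigma$, $v$ and $l$, and put $v_i=(dy_i^l)_p(v)$. Then $v_0=v$, because $y_0^l(p)=p$. For $i\ge1$ we have $v_i\in T_{S_i}(y_i^l(p))$, because $y_i^l$ stays in one stratum near $p$.

Let $\Sigma$ be the sum in (2). Each coordinate of $v_i-v_j$ equals $dQ_p(v)$, where $Q$ is the same coordinate of $y_i^l-y_j^l$. We have $|dQ_p(v)|\le\Sigma\,|Q(p)|$. This holds also when $Q(p)=0$, since $Q$ then vanishes near $p$. Hence $|v_i-v_j|\le O(\Sigma)\,|y_i^l-y_j^l|$, and so $\mathcal N_\sigma(y^l;v)=O(\Sigma)$. Now (3) gives (2). ∎

Let $E$ and $\mathcal Q$ be the unions of the $E_\sigma$ and of the $\mathcal Q_\sigma$ over all short lists.

**Lemma 6.** *There is a constant $c$ such that for every list $\sigma$ of any length, every $p\notin E$, every configuration $y$ at $p$ and every $v$,*

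$$\mathcal N_\sigma(y;v)\le\lambda(p,v):=c\sum_{Q\in\mathcal Q,\ Q(p)\ne0}\frac{|dQ_p(v)|}{|Q(p)|}.$$

*Proof.* Give $\{0,\dots,k\}$ the metric $|y_i-y_j|+\rho$ for $i\ne j$. Assign $\{v\}$ to $0$ and $T_{S_i}(y_i)$ to $i\ge1$. Consider a subset of at most $2^D$ indices. If it omits $0$, select the zero vector everywhere. If it is $\{0\}$, select $v$. Otherwise it determines a short list, and Lemma 5 provides a selection.

Intersect the assigned sets with a closed ball containing all values of these finitely many selections. The finiteness principle, applied with any Lipschitz constant exceeding the bounds (2), gives the claim. ∎

### A.2 Construction of the classes

Each $E_\sigma$ lies in the zero set of a nonzero polynomial of bounded degree. The product of these polynomials has degree $e=N^{O(1)}$, so it cannot vanish on all of a grid with $e+1$ points per side. Therefore every point of $\mathbb B$ is within $\rho/16$ of a dyadic point $z\notin E$ with $O(\log(N/\rho))$ bits. By (F2), $z$ is at distance at least $\omega$ from every $E_\sigma$, where $\omega$ is a power of two with $\log(1/\omega)=O(b+\log(N/\rho))$. Put

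$$X_\sigma=\{p:|p|\le2,\ \operatorname{dist}(p,E_\sigma)\ge\omega\},\qquad X=\bigcap_{\sigma\text{ short}}X_\sigma.$$

Thus every point of $\mathbb B$ is within $\rho/16$ of $X$.

For $Q\in\mathcal Q_\sigma$, the set $X_\sigma\cap\{Q\ne0\}$ is compact, because the sign of $Q$ is locally constant on $X_\sigma$. By (F2), all nonzero values of $|Q|$ on $X$ lie in $[2^{-B},2^B]$ for some $B=O(b+\log(N/\rho))$.

Let $m=\lceil c'|\mathcal Q|/\eta\rceil$ for a sufficiently large constant $c'$. Take as thresholds $0$ and the numbers $\pm2^i(1+l/m)$ with $|i|\le B$ and $0\le l\le m$. Apply (F3) to the sets $X_\sigma$ and to the sets $\{Q<u\}$ and $\{Q=u\}$, for all $Q\in\mathcal Q$ and all thresholds $u$.

On a cell contained in $X$, each $Q$ either vanishes identically, or has constant sign and varies by a factor of at most $1+1/m$. The *classes* are the closed $\rho/16$-neighborhoods of these cells. They cover $\mathbb B$ and are computed within the stated time.

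### A.3 Moving within a class

First let $q_0\ne q_0'$ lie in one cell contained in $X$. Join them within the cell by a semi-algebraic path $z:[0,\ell]\to\mathbb R^D$ of bounded complexity. When parametrized by arc length, it is piecewise $C^1$ with one-sided derivatives everywhere.

For each $Q$ that is nonzero on the cell, $\log|Q\circ z|$ has $O(1)$ intervals of monotonicity. Its total variation is therefore $O(1/m)$. Put $\lambda(u)=\lambda(z(u),z'(u^+))$. By the choice of $m$, we have $\int_0^\ell\lambda\le\eta/8$. Define

$$\Lambda(u)=\int_0^u\lambda+\frac{\eta u}{8\ell},\qquad d_{ij}=|q_i-q_j|+\rho.$$

Call $u\in[0,\ell]$ *reachable* if some configuration $y$ at $z(u)$, for the list $(S_1,\dots,S_k)$, satisfies

$$|(y_i-y_j)-(q_i-q_j)|\le(e^{\Lambda(u)}-1)\,d_{ij}\quad\text{for all }i\ne j.\tag{4}$$

The value $0$ is reachable. Since the sites are compact, there is a largest reachable $u$. Suppose that $u<\ell$, and let $y$ satisfy (4). Then $|y_i-y_j|+\rho\le e^{\Lambda(u)}d_{ij}$. By Lemma 6, there are vectors $v_0=z'(u^+)$ and $v_i\in T_{S_i}(y_i)$ with

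$$|v_i-v_j|\le\lambda(u)\,e^{\Lambda(u)}d_{ij}.$$

For small $h>0$, replace $y_0$ by $z(u+h)$, and replace each other $y_i$ by a point $y_i+hv_i+o(h)$ of its stratum. The left side of (4) grows by at most $h\lambda(u)e^{\Lambda(u)}d_{ij}+o(h)$. The right side grows by $h(\lambda(u)+\eta/(8\ell))e^{\Lambda(u)}d_{ij}+o(h)$. There are finitely many pairs and $d_{ij}>0$, so $u+h$ is reachable for small $h$. This is a contradiction.

Hence $\ell$ is reachable. Since $\Lambda(\ell)\le\eta/4$, we obtain points $q_i'\in S_i$ with errors at most $(\eta/2)d_{ij}$. If $q_0=q_0'$, this conclusion is trivial.

Now let $q_0,q_0'$ be arbitrary points of a class. Choose points of the underlying cell within $\rho/8$ of each, and apply the above to them. Returning to $q_0$ and $q_0'$, the error for any pair is at most

$$\tfrac\eta2\big(|q_i-q_j|+\tfrac\rho8+\rho\big)+\tfrac\rho4\ \le\ \eta|q_i-q_j|+\rho.\qquad∎$$

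## Appendix B. c-TAP Hardness: Proof of Thm. 4

Partition asks whether positive integers $a_1,\dots,a_k$ admit signs $\sigma_i\in\{\pm1\}$ with $\sum\sigma_ia_i=0$. Put

$$z_i=a_1+\dots+a_i,\quad s=z_k,\quad c_i^+=(60i-30)s,\quad c_i^-=60is,\quad T=(120k+20)s,\quad\varepsilon=(4T)^{-2}.$$

We use coordinates $(t,x,y)$ with $t\in[0,T]$, and write $z=t-x$. Dividing all coordinates by $T$ restores the normalization without changing speeds. The free set $F$ is the union of the following polygons, each restricted to $|y|\le3s$:

- the *strips* $\{z=z_i\}$, for $0\le i\le k$, where $z_0=0$;
- the *ramps* $\{4x\pm3y=5t-c_i^\pm,\ z_{i-1}\le z\le z_i\}$, for $1\le i\le k$.

Let $A=\{z=s,\ y=0,\ t\ge T/2\}$ and $G=F\cap\{t=T\}$. Staying on strip $0$ with velocity $(1,0)$ is feasible.

On a ramp, $t=c_i^\pm-4z\pm3y\in[c_i^\pm-13s,\ c_i^\pm+9s]$. The ramps therefore occupy disjoint time intervals inside $(0,T/2)$, ordered by $i$.

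Suppose that suitable signs exist. For each $i$, follow strip $i-1$ with velocity $(1,0)$ until meeting ramp $(i,\sigma_i)$. Then follow the ramp for time $5a_i$ with velocity $(4/5,\,3\sigma_i/5)$. This increases $z$ by $a_i$ and $y$ by $3\sigma_ia_i$, so $|y|\le3s$ throughout. The motion reaches strip $k$ with $y=0$ before time $T/2$. Continuing with velocity $(1,0)$, it assists for half of the horizon.

Conversely, suppose that a feasible motion of speed at most $1+\varepsilon$ meets $A$. Each polygon lies in a plane on which $\langle u,(x,y)\rangle-t$ is constant, where $u=(1,0)$ or $u=(4/5,\pm3/5)$. At almost every time spent in such a plane, the velocity $v$ satisfies $\langle u,v\rangle=1$. Hence $\|v-u\|\le2\sqrt\varepsilon$. It follows that, almost everywhere,

- on strips, $z'=0$ and $|y'|\le2\sqrt\varepsilon$;
- on ramps, $z'>0$ and $|y'\mp3z'|\le8\sqrt\varepsilon$.

So $z$ is nondecreasing, and the times with $z_{i-1}<z<z_i$ form an interval. By continuity, this interval is spent on a single ramp, say with sign $\sigma_i$. Integrating $y'$ up to a time at which the motion is in $A$ gives $|3\sum\sigma_ia_i|\le8\sqrt\varepsilon\,T=2$. Since the sum is an integer, it is zero. ∎

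## Appendix C. Pieces and Chains: Proofs of Lemmas 3 and 4

### C.1 Proof of Lemma 3

We use L-regular decomposition in its version for families [19, Sec. 1], which gives the following. A bounded simple subset of $\mathbb R^k$, $k\le D$, is a union of $O(1)$ simple sets. After a simple orthogonal change of coordinates, each is the graph of a function $f$, or the open band between two functions $f<g$. These are $C^1$ functions on a $C^1$ cell $Y\subseteq\mathbb R^{k-1}$, and their gradients along $Y$ have norm $O(1)$.

As norms are equivalent, it suffices to construct Euclidean $O(\theta)$-connectors. We first cover $S$ itself, without requiring compactness, by induction on $k$. The case $k=0$ is trivial.

Write the points of a graph or band as $(y,\ f(y)+\lambda h(y))$. For a band, $h=g-f$ and $0<\lambda<1$. For a graph, $h=0$ and $\lambda=0$. Split $Y$ into $\theta^{-O(1)}$ simple parts, on each of which $\nabla f$ and $\nabla h$ vary by at most $\theta$. Cover each part by the induction hypothesis. Split the range of $\lambda$ into intervals of length at most $\theta$. Each choice of a base set and an interval defines one set of the cover.

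To join $p$ to $q$ in such a set, let $y(u)$ follow the connector of the base set, and let $\lambda(u)$ be affine. Let $r\le|q-p|$ be the distance between the two base points. Then $y'$ has norm $O(r)$ and varies by $O(\theta r)$. The same is therefore true of $(f\circ y)'$ and $(h\circ y)'$. In particular, $h\circ y$ varies by $O(r)$.

The last coordinate of the path has derivative

$$(f\circ y)'+\lambda\,(h\circ y)'+\lambda'\,(h\circ y).$$

Since $\lambda\in[0,1]$ varies by at most $\theta$, and $\lambda'$ is a constant with $|\lambda'|\le\theta$, each term varies by $O(\theta r)$. The path is continuous and piecewise $C^1$, and its derivative is within $O(\theta r)$ of its mean $q-p$. So we have an $O(\theta)$-connector.

Finally, replace each set $C$ by its closure. For $p\in\overline C$ and $\zeta>0$, choose $p_\zeta\in C$ definably with $|p_\zeta-p|<\zeta$. Define the new connector as $\lim_{\zeta\to0^+}\Gamma(p_\zeta,q_\zeta,u)$. The limit exists because the function is bounded and semi-algebraic in $\zeta$. It is simple, takes values in $\overline C$, and inherits the Lipschitz bound. ∎

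### C.2 Deep points

Let $b=O(n+\log(1/\varepsilon))$ bound the sizes of the pieces, and put $\kappa=64/\varepsilon$. A point is *$r$-deep* if it belongs to every piece at distance at most $r$ from it.

**Lemma 7.** *Given a power of two $r\le1$, one can compute powers of two $r\ge r_0>r_1>\dots>r_D$ with $\log(1/r_D)=O(b+\log(1/r))$ and the following property. Every $p\in\mathbb B$ is, for some $k$, within $r_k/\kappa^2$ of a $2r_k$-deep point.*

*Proof.* Let $\mathcal Z_D=\{\mathbb B\}$ and

$$\mathcal Z_{k-1}=\{\overline{Z\setminus C}\cap C\ :\ Z\in\mathcal Z_k,\ C\text{ a piece}\}.$$

All these sets are compact and simple. The set $\overline{Z\setminus C}\cap C$ equals $\overline{Z\setminus C}\setminus(Z\setminus C)$, so it is empty or has smaller dimension than $Z\setminus C$. Hence the members of $\mathcal Z_k$ have dimension at most $k$, and those of $\mathcal Z_{-1}$ are empty. Let $Z_k=\bigcup\mathcal Z_k$.

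Let $s\le1$ be a power of two, and let $z\in Z\in\mathcal Z_k$ satisfy $\operatorname{dist}(z,Z_{k-1})\ge s$. If a piece $C$ does not contain $z$, then $z$ lies in

$$\{y\in\overline{Z\setminus C}\ :\ \operatorname{dist}(y,\ \overline{Z\setminus C}\cap C)\ge s\}.$$

This compact simple set is disjoint from $C$. By (F2), its distance from $C$ exceeds $\varphi(s)=2^{-c(b+\log(1/s))}$ for a suitable integer constant $c$. Thus $z$ is $\varphi(s)$-deep.

Set $r_0=\frac12\min\{r,\varphi(1)\}$ and $r_k=\frac12\min\{r_{k-1},\ \varphi(r_{k-1}/(2\kappa^2))\}$. Given $p$, take the least $k$ with $\operatorname{dist}(p,Z_k)\le r_k/\kappa^2$, which exists since $Z_D=\mathbb B$. Let $z\in Z_k$ be nearest to $p$. If $k=0$, then $z$ is $\varphi(1)$-deep. If $k\ge1$, then

$$\operatorname{dist}(z,Z_{k-1})\ge(r_{k-1}-r_k)/\kappa^2\ge r_{k-1}/(2\kappa^2).$$

In both cases $z$ is $2r_k$-deep. ∎

### C.3 Proof of Lemma 4

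Apply Lemma 7 with $r$ the largest power of two that exceeds neither $\delta/(7M^2)$ nor the length of any window. Put $\tau=r_D/2$.

For every $p\in\mathbb B$, fix two *anchors*. Each is a $2r_k$-deep point for some $k$, and we call $r_k$ its *radius*.

- The *fine* anchor is within $r_k/\kappa^2$ of $p$.
- The *coarse* anchor is within $r_k/\kappa$ of $p$, with $k$ as small as possible.

Let $\gamma(t)=(t,x(t))$, $t\in I_a$, be the motion of one history. Since its speed is at most $1$, we have $|\gamma(t)-\gamma(t')|=|t-t'|$.

Let $z(t)$ be the coarse anchor of $\gamma(t)$ if $t$ is an end of $I_a$, and the fine anchor otherwise. Let $r(t)$ be its radius, and put $J_t=(t-r(t),\ t+r(t))$. Since $z(t)$ is $2r(t)$-deep,

$$\text{every piece containing }\gamma(u)\text{ for some }u\in J_t\cap I_a\text{ contains }z(t).\tag{5}$$

*Selecting times.* Select both ends of $I_a$. While the intervals of the selected times do not cover $I_a$, select an uncovered time of largest radius. For distinct selected times $t,t'$ we then have

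$$|t-t'|\ge r(t),\quad\text{unless }t\text{ is interior, }t'\text{ is an end, and }r(t')<r(t).\tag{6}$$

Indeed, an interior time lies outside all previously selected intervals, interior radii are selected in nonincreasing order, and the two ends are at least $r_0$ apart. In particular, selected times are at least $r_D$ apart, so the process stops. Let $t_0<\dots<t_l$ be the selected times, and put $z_i=z(t_i)$.

*Speeds and durations.* We claim that $|z(t)-\gamma(t)|\le(2/\kappa)|t-t'|$ for distinct selected $t,t'$. This is immediate if $|t-t'|\ge r(t)$. In the exceptional case of (6), write $r(t)=r_k$. The coarse anchor of $\gamma(t')$ has index larger than $k$, so minimality gives $|\gamma(t')-z(t)|>r_k/\kappa$. On the other hand, $|\gamma(t)-z(t)|\le r_k/\kappa^2$. Hence $|t-t'|\ge r_k/(2\kappa)$, and the claim follows.

Thus for all $i<j$, the vector $z_j-z_i$ is within $(\varepsilon/16)(t_j-t_i)$ of $\gamma(t_j)-\gamma(t_i)$. By Obs. 1, it has speed at most $1+\varepsilon/4$ and duration at least $\tau$.

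*The anchors form a chain.* By (6), no interior selected time lies in the interval of another selected time. Hence $[t_i,t_{i+1}]$ is covered by $J_{t_i}$ and $J_{t_{i+1}}$ alone. By connectedness, it contains a time $u$ lying in both. By (5), a free piece containing $\gamma(u)$ contains $z_i$ and $z_{i+1}$. Likewise, $z_l$ lies in an exit piece, and $z_0=o$ in the root mode. The anchor at an end of a window depends only on the robot's space-time position there, so the chains of consecutive histories match. This proves item 1.

*Shortening the chain.* Scan the indices starting from $0$. At index $i$, if some assisting piece contains $z_i$ and a later anchor, *jump* to the last anchor in that piece. Otherwise take a *unit step* to $i+1$. Jumps end at distinct indices, each of which is the last index in some piece. So there are at most $M$ jumps.

Suppose that $i\to i+1$ is a unit step and that $\gamma$ meets an assisting piece $C$ during $[t_i,t_{i+1}]$. By (5), $C$ contains $z_i$ or $z_{i+1}$. In the first case, $i$ is the last index in $C$. In the second, either $i+1$ is the last index in $C$ or a jump starts at $i+1$. There are therefore at most $3M$ such unit steps, and each spans time at most $2r_0$.

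All other assisted time of $\gamma$ is spanned by jumps. A jump $i\to j$ has duration at least $t_j-t_i-2r_0/\kappa\ge t_j-t_i-r_0$. The jumps thus earn the reward of $\gamma$ up to a loss of $7Mr_0\le\delta/M$. This proves item 3.

Finally, there are at most $M+1$ maximal runs of unit steps. Within each run, repeatedly take a free piece containing the current and the next anchor, and move directly to the last anchor of the run in that piece. No piece is used twice in one run. The resulting chain has the same ends, keeps all jumps, and has at most $M+M(M+1)\le3M^2$ steps. Together with the bounds on speeds and durations, this proves item 2. ∎
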